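\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\e}{\epsilon}
\newcommand{\HS}{{\rm HS}}

\begin{document}
\title{Reflection positivity and the origin of the spectrum\\ in chiral systems with long range disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spectrum near zero energy of chiral Gaussian matrices whose entries decay with distance as $r^{-\alpha}$. For complex entries and $\alpha=1$, a divergent density of states (DoS) and delocalized eigenstates have been predicted at the origin. We show that for complex entries and $\alpha\le1$ the joint law of the left and right singular vectors is reflection positive. It follows that the DoS of the chiral random banded matrix, averaged over any window centered at the origin, is bounded uniformly in the volume. Thus the predicted divergence does not occur. For the hierarchical version of the ensemble we control the flow at all scales. With complex entries, any bandwidth $W$, any $\eta>0$, and $\alpha$ close enough to $1$ (depending on $W$ and $\eta$), the origin is localized: the zero energy Green function decays as $r^{-1+\eta}$ and the integrated DoS is $O(E^{2-\eta})$. With real entries and large $W$ the DoS diverges: the integrated DoS is asymptotic to $E\sqrt{\log_2(1/E)}/\pi W$ at $\alpha=1$, and is of order $E^{1/\alpha}$ for $\alpha$ slightly above $1$.
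\end{abstract}
\maketitle

\section{Introduction}

A one dimensional system with random hopping amplitudes of size $r^{-\alpha}$ is expected to have localized eigenstates for $\alpha>1$ and extended ones for $\alpha<1$ \cite{levitov,prbm}. At $\alpha=1$ the bulk of the spectrum should be critical for every bandwidth. This has made the power-law random banded matrix a standard model of the Anderson transition \cite{EM}.

Chiral symmetry singles out the origin of the spectrum. The Hamiltonian has the form
\begin{equation}\label{H}
{\cal H}=\begin{pmatrix}0&C\\ C^*&0\end{pmatrix},
\end{equation}
so its eigenvalues are plus and minus the singular values of $C$. The DoS at the origin is then an order parameter, the chiral condensate \cite{BC}. In two dimensions with short range hopping, the $\sigma$ model predicts that this DoS diverges and that the states at the origin escape localization \cite{gade}.

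Garc\'{\i}a-Garc\'{\i}a and Takahashi \cite{GT} introduced the chiral random banded matrix (chRBM), with complex entries, to learn what becomes of the Anderson transition at the origin. They noted that $\alpha=1$ plays the role of two dimensions and carried Gade's renormalization group (RG) equations over to it. They concluded that in exponentially large volumes the DoS should diverge and the eigenstates at the origin should be delocalized. As they point out, such volumes cannot be simulated.

The rigorous results known to us do not reach this question. Fan, Yang and Yin \cite{FYY} bound from below the bulk localization length of nonchiral power-law banded matrices, with a bandwidth that grows as a power of the volume. The hierarchical, or ultrametric, ensemble of Ref.~\cite{FOR} replaces $r$ by a tree distance. For it, von Soosten and Warzel \cite{vSW} proved localization for $\alpha>1$ and delocalization for sufficiently slow decay, again without chiral symmetry. For short range hopping in the marginal dimension, a recent preprint \cite{OAI} obtains pure point spectrum of the planar Anderson model at every disorder.

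In this paper we prove three results.
\begin{itemize}
\item For the chRBM of Ref.~\cite{GT}, with any bandwidth and any $\alpha\le1$, the DoS at the origin does not diverge.
\item In the hierarchical version with complex entries the prediction is reversed. At $\alpha=1$ the origin is localized and the DoS vanishes there, however large the bandwidth. This persists for $\alpha$ slightly below $1$.
\item In the hierarchical version with real entries and large bandwidth the DoS does diverge. We find the exact law at $\alpha=1$ and the exact exponent for $\alpha$ slightly above $1$.
\end{itemize}
We do not prove localization for the banded model itself.

The first two results come from one observation. The Gaussian weight is reflection positive under the exchange of left and right singular vectors whenever the \emph{reciprocal} of the variance profile is conditionally negative definite. For the banded profile on a line this condition is exactly $\alpha\le1$. Reflection positivity is a classical tool \cite{FILS}, and a reflection in an internal space was used by Lieb for the Hubbard model \cite{lieb}. At $\alpha=1$ our way of writing the weight is the commutator form familiar from Ref.~\cite{MNS}. We have not seen the positivity applied to singular vectors before.

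Section~\ref{models} defines the ensembles and states the theorems. Section~\ref{RP} proves reflection positivity and treats the banded model. Section~\ref{RG} gives estimates for one step of the hierarchical RG. Complex entries are treated in Sec.~\ref{complex} and real entries in Sec.~\ref{real}. Section~\ref{app} comments on the chiral condensate.

\section{The chiral ensembles and results at the origin}\label{models}

All complex Gaussian variables are circular, and their variance is $\E|z-\E z|^2$. A \emph{standard} matrix has independent centered Gaussian entries of variance one. For a square matrix $C$ with singular values $\lambda_i$ put
\begin{equation}
g_C(m)=\sum_i\frac{m}{m^2+\lambda_i^2},\qquad \nu_C(E)=\#\{i:\lambda_i\le E\},\qquad \chi(C)=\sum_i\lambda_i^{-2}=\|C^{-1}\|_{\HS}^2 .
\end{equation}
Up to normalization, $g_C(m)$ is the DoS of ${\cal H}$ at the origin, smoothed on the scale $m$. We shall use the elementary bounds
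\begin{equation}\label{elem}
\nu_C(m)\le 2m\,g_C(m),\qquad \sum_{\lambda_i>m}\lambda_i^{-2}\le \frac{2g_C(m)}{m},\qquad |g_C^{(r)}(m)|\le \frac{r!\,g_C(m)}{m^r}.
\end{equation}
In particular $\log g_C$ is a $1$-Lipschitz function of $\log m$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $K,c$ for positive constants that may change from line to line.

\subsection{The banded ensemble}

The chRBM is Eq.~(\ref{H}) with an $n\times n$ matrix $C$ of independent centered complex Gaussian entries of variance
\begin{equation}\label{band}
S_{xy}=\frac1{1+(r_{xy}/r_0)^{2\alpha}} .
\end{equation}
On the line $r_{xy}=|x-y|$, and we set $v=1$. On the ring $r_{xy}=(n/\pi)|\sin(\pi(x-y)/n)|$, and we set $v=\sum_yS_{xy}$. This is the ensemble of Ref.~\cite{GT}, up to a unitary change of basis and an overall factor.

\begin{theorem}\label{T1}
For the complex chRBM with $0<\alpha\le1$, any $r_0>0$, any $n$ and any $\e>0$, the variable $\hat\rho=g_C(\e)/n$ satisfies $\e\,\E\hat\rho+v\,\E\hat\rho^2\le1$. Consequently
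\begin{equation}\label{sc}
\E\hat\rho\le\frac{\sqrt{\e^2+4v}-\e}{2v},\qquad \E\,\nu_C(E)^2\le\frac{4n^2E^2}{v}\quad(E>0).
\end{equation}
\end{theorem}

On the ring the first bound is the value given by the semicircle law. So the corrections to mean field theory, summed to all orders, can only lower the smoothed DoS at the origin.

\subsection{The hierarchical ensemble}

Fix an integer bandwidth $W\ge1$ and an exponent $\alpha>1/2$, and put
\[
\theta=2^\alpha,\qquad q=2/\theta=2^{1-\alpha}.
\]
Let $C_0$ be a standard $W\times W$ matrix and define
\begin{equation}\label{hier}
C_{k+1}=C_k\oplus C_k'+\theta^{-(k+1)}X .
\end{equation}
Here $C_k'$ is an independent copy of $C_k$ and $X$ is an independent standard matrix. The entries are either all complex or all real. The $W2^k$ sites of $C_k$ are grouped into blocks of level $l\le k$, each of size $W2^l$. Let $d(x,y)$ be the level of the smallest block containing $x$ and $y$. The variance of $(C_k)_{xy}$ is $\sum_{l=d(x,y)}^k\theta^{-2l}$, which is comparable to Eq.~(\ref{band}) with $r_0=W$ and $r_{xy}=W2^{d(x,y)}$.

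By the Hoffman-Wielandt inequality, the mean distributions of the singular values of $C_{k-1}$ and $C_k$ are within $(W2^k\theta^{-2k})^{1/2}$ in quadratic Wasserstein distance. They therefore converge. The distribution function $N(E)$ of the limit is the integrated DoS, that is, the fraction of eigenvalues of ${\cal H}$ in $[-E,E]$.

\begin{theorem}\label{T2}
Consider the hierarchical ensemble with complex entries. For every $W\ge1$ and $\eta>0$ there are $\delta_0>0$ and $K$ such that, if $|\alpha-1|\le\delta_0$, then
\begin{equation}
N(E)\le KE^{2-\eta},\qquad \E\min\{1,|(C_k^{-1})_{xy}|\}\le K\,2^{-(1-\eta)d(x,y)}
\end{equation}
for all $0<E\le1$, all $k$ and all sites $x,y$.
\end{theorem}

Thus the Green function at zero energy decays almost as fast as the hopping itself, uniformly in the volume. This is what we mean by localization at the origin.

\begin{theorem}\label{T3}
Consider the hierarchical ensemble with real entries. There are absolute constants $W_0$ and $\delta_0>0$ such that for $W\ge W_0$, as $E\to0$,
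\begin{equation}
N(E)=(1+o(1))\,\frac{E\sqrt{\log_2(1/E)}}{\pi W}\quad\text{if }\alpha=1,\qquad
cE^{1/\alpha}\le N(E)\le KE^{1/\alpha}\quad\text{if }1<\alpha\le1+\delta_0 ,
\end{equation}
where $c,K$ depend on $\alpha$ and $W$. In both cases, fix $j$ and consider the eigenstates of ${\cal H}$ with energy in $[0,E]$ that have $3/4$ of their weight in one block of level $j$. Their mean number per site is at most $K_jE=o(N(E))$, uniformly in the volume.
\end{theorem}

\section{Reflection positivity and the banded ensemble}\label{RP}

For $\e>0$ define
\[
P=\e(\e^2+CC^*)^{-1},\qquad Q=\e(\e^2+C^*C)^{-1},\qquad T=C^*(\e^2+CC^*)^{-1}.
\]
The diagonal entries of $P$ and $Q$ are the local DoS on the two sublattices. We have $\tr P=\tr Q=g_C(\e)$ and
\begin{equation}\label{dT}
\e P+CT=1,\qquad dT=Q\,dC^*P-T\,dC\,T .
\end{equation}
Suppose that $C$ has independent complex Gaussian entries with variances $S_{xy}>0$, and that $\E C$ is diagonal with entries $A_x\ge0$. Gaussian integration by parts in the first identity gives the Ward identity
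\begin{equation}\label{ward}
1=\e\,\E P_{xx}+A_x\,\E T_{xx}+\sum_yS_{xy}\kappa_{xy},\qquad \kappa_{xy}=\E\,P_{xx}Q_{yy}\ge0 .
\end{equation}
A real symmetric kernel is conditionally negative definite if its quadratic form is nonpositive on vectors with zero sum.

\begin{lemma}\label{LRP}
In this setting, if $1/S_{xy}$ is conditionally negative definite, then the matrix $\kappa$ is symmetric and positive semidefinite.
\end{lemma}

\begin{proof}
Put $\psi_{xy}=1/S_{xy}$. The kernel $\psi_{x1}+\psi_{1y}-\psi_{11}-\psi_{xy}$ is positive semidefinite, so
\[
1/S_{xy}=b_x+b_y-\sum_i\xi_i(x)\xi_i(y)
\]
for some real functions $b,\xi_i$. We regard these functions, and $a_x=A_x/S_{xx}$, as diagonal matrices. The density of $C$ is proportional to
\[
\exp\Big(-\tr bCC^*-\tr bC^*C+\sum_i\tr\xi_iC\xi_iC^*+2\,{\rm Re}\tr aC\Big).
\]
Lebesgue measure is the image under $C=UDV^*$ of a measure ${\cal J}(D)\,dD\,dU\,dV$, where $D\ge0$ is diagonal and $dU,dV$ are Haar measures on the unitary group. Given $D$, let
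\[
\Phi(U)=\big((D^{1/2}U^*\xi_iUD^{1/2})_i,\ \sqrt2\,a^{1/2}UD^{1/2}\big),\qquad w(U)=e^{-\tr bUD^2U^*}.
\]
The conditional density of $(U,V)$ is proportional to $w(U)w(V)\exp\langle\Phi(U),\Phi(V)\rangle$, where $\langle\cdot,\cdot\rangle$ is the real Hilbert-Schmidt product. Expanding the exponential shows that this symmetric kernel is positive semidefinite. Hence $\E[F(U)F(V)\,|\,D]\ge0$ for every bounded real function $F$. For a real diagonal matrix $\phi$ take $F(U)=\tr\phi\,U\e(\e^2+D^2)^{-1}U^*$. Then $F(U)=\tr\phi P$ and $F(V)=\tr\phi Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We use Schoenberg's results \cite{sch}. If $r_{xy}$ is a Euclidean distance and $0<\alpha\le1$, then $r_{xy}^{2\alpha}$ is conditionally negative definite and $e^{-tr_{xy}^{2\alpha}}$ is positive semidefinite for $t\ge0$. Both of our distances are Euclidean, so Lemma \ref{LRP} applies. Summing Eq.~(\ref{ward}) over $x$ gives $n=n\e\,\E\hat\rho+\tr S\kappa$. Since $\sum_{xy}\kappa_{xy}=n^2\,\E\hat\rho^2$, it suffices to show that
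\[
\tr S\kappa\ge\frac vn\sum_{xy}\kappa_{xy}.
\]
On the line, $\tr S\kappa\ge\tr\kappa$ because all entries are nonnegative, and $\tr\kappa\ge n^{-1}\sum_{xy}\kappa_{xy}$ by Lemma \ref{LRP}. On the ring, $S_{xy}=\int_0^\infty e^{-t/S_{xy}}dt$ is positive semidefinite and has the constant vector as an eigenvector with eigenvalue $v$. So the matrix with entries $S_{xy}-v/n$ is positive semidefinite, and its pairing with $\kappa$ is nonnegative. Equation (\ref{sc}) follows from Jensen's inequality and Eq.~(\ref{elem}).
\end{proof}

\section{The renormalization group step}\label{RG}

From now on we consider the hierarchical ensemble. Put $M_k=\theta^kC_k$ and $g_k=g_{M_k}$. Equation (\ref{hier}) becomes
\begin{equation}\label{rg}
M_{k+1}=A+X,\qquad A=\theta(M_k\oplus M_k'),\qquad g_A(m)=q\,\bar g(m/\theta),
\end{equation}
where a bar denotes the average over the two copies, $\bar g=(g_{M_k}+g_{M_k'})/2$. The smoothed DoS in infinite volume is
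\begin{equation}\label{rho}
\rho(\e)=\int\frac{\e\,dN(\lambda)}{\e^2+\lambda^2}=\frac1W\lim_{l\to\infty}q^{-l}u_l,\qquad u_l=\E g_l(m_l),\quad m_l=\theta^l\e .
\end{equation}

The first lemma is the usual self-consistent equation for a Gaussian perturbation, proved by the standard method \cite{PS}. We need errors that are independent of $A$ and of the dimension.

\begin{lemma}\label{Lsub}
Let $A$ be a deterministic real or complex square matrix, $X$ a standard matrix of the same type, and $0\le t\le1$. Put $g=g_{A+\sqrt tX}$ and $y=\E g$. If $m_*$ exceeds an absolute constant, then for all $m\ge m_*$
\begin{equation}\label{sub}
y(m)=(1+O(m^{-2}))\,g_A\big(m+ty(m)\big),\qquad |g(m)-y(m)|\le Km_*^{-2}y(m)+\zeta .
\end{equation}
Here $\zeta\ge0$ does not depend on $m$, and $\|\zeta\|_p\le K_p\log m_*/m_*$ for every $p$. The other constants are absolute.
\end{lemma}

\begin{proof}
The squared gradient of $M\mapsto g_M(m)$ is $\sum_i4m^2\lambda_i^2(m^2+\lambda_i^2)^{-4}\le g_M(m)/m^3$. The Gaussian Poincar\'e inequality gives ${\rm Var}\,g\le ty/m^3$. Gaussian concentration shows that $\sqrt g-\sqrt y$ is subgaussian on the scale $m^{-3/2}$.

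Write $\hat M=\left(\begin{smallmatrix}0&M\\-M^*&0\end{smallmatrix}\right)$ and $\mu=m+ty$. Let $R=(m+\hat A+\sqrt t\hat X)^{-1}$ and $R_0=(\mu+\hat A)^{-1}$. Each diagonal block of $R$ has trace $g$. Also $\|R\|_{\HS}^2=2g/m$ and $\|R_0\|^2_{\HS}=2g_A(\mu)/\mu$. Integration by parts gives
\[
\E\sqrt t\hat XR=t\,\E\,gR-t\,\E\,R_{\rm off}^{\sf T}R .
\]
The last term is present only in the real case. In it, $R_{\rm off}$ consists of the off-diagonal blocks of $R$ and has norm at most $1/m$. Hence $R_0-\E R=tR_0\,\E[(g-y)R-R_{\rm off}^{\sf T}R]$. Taking the trace and using the Cauchy-Schwarz inequality,
\[
|g_A(\mu)-y|\le\Big(\frac{g_A(\mu)\,y}{\mu m}\Big)^{1/2}\Big[\Big(\frac{ty}{m^3}\Big)^{1/2}+\frac1m\Big]\le\frac{2\sqrt{g_A(\mu)\,y}}{m^2}.
\]
This is the first claim.

Let $\Xi$ be the supremum of $|\sqrt g-\sqrt y|$ over the grid $m_*(1+m_*^{-2})^i$, $i\ge0$. Each dyadic interval contains $O(m_*^2)$ grid points. Summing the subgaussian maximal bound over these intervals gives $\|\Xi\|_p\le K_pm_*^{-3/2}\sqrt{\log m_*}$. On the grid, $|g-y|\le m_*^{-2}y+(1+m_*^2)\Xi^2$. Between grid points $g$ and $y$ change by a factor of at most $1+m_*^{-2}$. So we may take $\zeta=Km_*^2\Xi^2$.
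\end{proof}

The second lemma says that a small inverse is stable under noise.

\begin{lemma}\label{Lito}
Let $A$ be deterministic with $\chi(A)=\delta\le1/16$. Let $V$ have independent centered complex Gaussian entries of variance at most one. There is an event $\Omega$ with $\Prob(\Omega)\ge1-e^{-1/(64\delta)}$ such that $\chi(A+V)\le4\delta$ on $\Omega$, and
\[
\E\big[\|(A+V)^{-1}-A^{-1}\|_{\HS}^2;\,\Omega\big]\le16\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $V_t$, $0\le t\le1$, be the Brownian motion with $V_1=V$. Put $G_t=(A+V_t)^{-1}$ and $\chi_t=\|G_t\|^2_{\HS}$, and stop when $\chi_t$ reaches $4\delta$. Inversion is holomorphic, so $dG=-G\,dV\,G$ has no drift. The process $\chi_t$ has drift at most $\chi_t^2\le16\delta^2\le\delta$, and quadratic variation at rate at most $2\chi_t^3\le128\delta^3$. Stopping therefore requires its martingale part to reach $2\delta$, which has probability at most $e^{-1/(64\delta)}$. Let $\Omega$ be the event of not stopping. The last bound is It\^o's isometry.
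\end{proof}

\section{Complex entries: localization at the origin}\label{complex}

In this section the entries are complex, $|\alpha-1|\le1/100$, and constants may depend on $W$. We measure the distance to the insulating fixed point by
\[
p_k=\E\min\{1,\chi(M_k)\}.
\]
We first derive a sum rule from reflection positivity. We then show that at $\alpha=1$ the sum rule forces $p_k$ to become small, and that once $p_k$ is small it decays exponentially.

\subsection{A sum rule and a priori bounds}

Fix $k$ and $\e$, and let $P,Q,T$ refer to $C_k$. Let $I_0\subset\dots\subset I_k$ be the blocks containing a given site. Put $\phi_l=2^{-l}{\bf 1}_{I_l}$ and $a_l=\E\,\tr\phi_lP\,\tr\phi_lQ$.

The kernels ${\bf 1}\{d(x,y)\le l\}$ are positive semidefinite. So every nondecreasing function of $d(x,y)$ is conditionally negative definite, and Lemma \ref{LRP} applies. By the symmetry of the tree, $\E\tr\phi_lP\,\tr\phi_{l'}Q=a_{\max(l,l')}$. Thus for $l\le l'$
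\begin{equation}\label{incr}
a_l-a_{l'}=\E\,\tr(\phi_l-\phi_{l'})P\;\tr(\phi_l-\phi_{l'})Q\ge0 .
\end{equation}
Summing Eq.~(\ref{ward}) over $I_0$, where $S_{xy}\ge1$, gives $a_0\le W$. We obtain the sum rule
\begin{equation}\label{sum}
W\ge a_0\ge a_1\ge\dots\ge a_k=q^{-2k}\,\E\,g_k(\theta^k\e)^2 .
\end{equation}
In particular $\E g_k(m)^2\le WB_k$ for all $m>0$, where $B_k=\max(1,q)^{2k}$.

\begin{lemma}\label{Lmom}
Let $m_*$ be a large absolute constant and $\Gamma_k=\sup_{m\ge m_*}(g_k(m)-m^{1/4})_+$. Then $\|\Gamma_k\|_p\le K_pB_k$ for all $p$ and $k$.
\end{lemma}

\begin{proof}
Summing over $m=2^im_*$, we have $\Gamma_k\le\sum(2g_k(m)-m^{1/4})_+\le4\sum m^{-1/4}g_k(m)^2$. This gives the case $p=1$.

Let $y$ be the expectation of $g_{k+1}(m)$ over $X$ in Eq.~(\ref{rg}), with $m\ge m_*$. If $y\ge2m_*$, then $(m+y)/\theta\ge m_*$, and Lemma \ref{Lsub} gives $y\le1.03\,[\bar\Gamma_k+\theta^{-1/4}(m^{1/4}+y/100)]$. So in all cases
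\begin{equation}\label{ybound}
y\le1.05\,\bar\Gamma_k+0.9\,m^{1/4}+2m_* .
\end{equation}
The second part of Lemma \ref{Lsub} now gives $\Gamma_{k+1}\le1.1\,\bar\Gamma_k+3m_*+\zeta$. Let $p\ge2$ be an integer and assume the claim for $p-1$. By independence of the two copies, $\E\bar\Gamma_k^p\le2^{1-p}\E\Gamma_k^p+K_pB_k^p$. Hence $\E\Gamma_{k+1}^p\le2(0.6)^p\,\E\Gamma_k^p+K_pB_k^p$. The coefficient is less than one, and the claim follows.
\end{proof}

\subsection{The flow reaches strong disorder}

We shall twice perform $j\ge1$ steps at once. With $L=2^j$,
\begin{equation}\label{multi}
M_{k+j}=\theta^j(A+V),\qquad A=M^{(1)}\oplus\dots\oplus M^{(L)},
\end{equation}
where the $M^{(i)}$ are independent copies of $M_k$. The entries of $V$ have variances between $\theta^{-2j}$ and $1$, and at least $1/5$ within one copy. The law of $V$ is invariant under left and right unitary rotations of each copy, so we may take $A$ diagonal and nonnegative.

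Let $Z$ be the set of indices at which $A$ is at most a cutoff $\Lambda$, and split $A=A_1\oplus A_2$ and $V$ accordingly. Put $F=A_2+V_{22}$. The Schur complement formula reads
\begin{equation}\label{schur}
(A+V)^{-1}=0\oplus F^{-1}+\begin{pmatrix}1\\-F^{-1}V_{21}\end{pmatrix}Y\begin{pmatrix}1&-V_{12}F^{-1}\end{pmatrix},\qquad Y=(A_1+V_{11}-V_{12}F^{-1}V_{21})^{-1}.
\end{equation}
Call a copy \emph{regular} if $g_{M^{(i)}}(\Lambda)\le\sqrt\Lambda$. By Eq.~(\ref{elem}), a regular copy contributes at most $2\Lambda^{3/2}$ to $|Z|$ and at most $2\Lambda^{-1/2}$ to $\chi(A_2)$.

\begin{proposition}\label{Pflow}
For $\alpha=1$ and every $W$, $\inf_kp_k=0$.
\end{proposition}

\begin{proof}
The first step shows that large clusters of levels near zero are extremely rare at some scales. The second shows that they are not rare if $p_k$ stays away from zero.

\emph{Step 1.} We claim that for all $i,J\ge1$ there is $j\ge J$ with
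\begin{equation}\label{max}
\E\max_{1\le s\le2^i}\nu^{(s)}\le7W,
\end{equation}
where the $\nu^{(s)}$ are independent copies of $\nu_{M_j}(1/8)$.

Put $\delta=2^{-i-3}$ and take $k>J+i(W/\delta+1)$. Since $C_k$ is almost surely invertible, we can fix $\e$ so small that $2^{i+2}\e\,\E g_{C_k}(\e)\le1$. By Eq.~(\ref{sum}) there is $j\in[J,k-i]$ with $a_j-a_{j+i}\le\delta$.

Condition on the copies of $C_j$ inside $C_k$, and denote the conditional expectation by $\E_j$. For functions that are constant on blocks of level $j$, let ${\cal B}(\phi,\psi)=\E_j\tr\phi P\,\tr\psi Q$. To compute this form we may take the copies diagonal and nonnegative. The remaining variances are a nonincreasing function of $d(x,y)$. So ${\cal B}$ is symmetric and positive semidefinite by Lemma \ref{LRP}, and Eq.~(\ref{ward}) holds for $\E_j$.

By the Cauchy-Binet formula, $\det(\e^2+C_kC_k^*)=a|z-z_0|^2+b$ as a function of the entry $z=(C_k)_{xx}$, with $a,b>0$. Its logarithmic derivative in $z$ is $T_{xx}$, so $|T_{xx}|\le1/|z-z_0|$. The conditional variance of $z$ is at least $4^{-j-1}$, and hence $\E_j|T_{xx}|\le\sqrt\pi\,2^{j+1}\le2^{j+2}$. Now sum Eq.~(\ref{ward}) over those $x\in I_j$ with $A_x\le2^{-j}/8$. Their number $\nu$ is a copy of $\nu_{M_j}(1/8)$, and we get
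\[
\frac\nu2\le\e\,\E_jg_{C_k}(\e)+\sum_{l=j+1}^k2^{j-l}\,{\cal B}(\phi_j,\phi_l).
\]
Put $\psi=\phi_{j+i}$. For $l\le j+i$, positivity gives
\[
{\cal B}(\phi_j,\phi_l)\le2{\cal B}(\psi,\psi)+{\cal B}(\phi_j-\psi,\phi_j-\psi)+{\cal B}(\phi_l-\psi,\phi_l-\psi).
\]
By Eq.~(\ref{incr}), each of the last two terms has mean at most $\delta$. For $l>j+i$, the term ${\cal B}(\phi_j,\phi_l)$ is nonnegative and has mean $a_l\le W$. Therefore
\[
\nu\le4{\cal B}(\psi,\psi)+R,\qquad R\ge0,\qquad \E R\le4\delta+2^{1-i}W+2\e\,\E g_{C_k}(\e)\le2^{-i}(2W+1).
\]
This holds for each of the $2^i$ blocks of level $j$ in $I_{j+i}$, with the \emph{same} term ${\cal B}(\psi,\psi)$. The mean of the maximum is thus at most $4W+2W+1\le7W$.

\emph{Step 2.} Suppose that $p_k\ge p>0$ for all $k$. By Eqs.~(\ref{elem}) and (\ref{sum}), $M_k$ has a singular value at most $\Lambda$ with probability at least $p-2\sqrt W/\Lambda$. It is regular with probability at least $1-W/\Lambda$. Fix $L=2^J>8W$, and then fix $\Lambda$ large. In Eq.~(\ref{multi}), with probability at least $(p/2)^L$,
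\[
L\le|Z|\le2L\Lambda^{3/2},\qquad \chi(A_2)\le2L\Lambda^{-1/2}\le1/64 .
\]
Given such an $A$, Lemma \ref{Lito} gives $\chi(F)\le1$ with probability at least $1/2$. Given such an $F$, we have $\E\|V_{12}F^{-1}V_{21}\|_{\HS}^2\le|Z|^2$, so this norm is at most $2|Z|$ with probability at least $3/4$. The matrix $V_{11}$ is independent of these events, has bounded size, and has variances in $[L^{-2},1]$. So with probability bounded below uniformly in $k$, we also have $\|Y^{-1}\|\le1/(8L)$.

Now $Y$ is a submatrix of $(A+V)^{-1}$. On this event $(A+V)^{-1}$ therefore has at least $L$ singular values that are at least $8L$. We conclude that $\Prob(\nu_{M_j}(1/8)\ge L)\ge c>0$ for all $j\ge J$. The left side of Eq.~(\ref{max}) is then at least $L[1-(1-c)^{2^i}]$, which exceeds $7W$ for large $i$. This is a contradiction.
\end{proof}

\subsection{Contraction at strong disorder}

\begin{proposition}\label{Pcontr}
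For $0<\eta<1/200$ there are $\delta_0>0$ and $K$ such that $p_k\le K2^{-(1-100\eta)k}$ for all $k$ when $|\alpha-1|\le\delta_0$.
\end{proposition}

\begin{proof}
Let $|\alpha-1|\le\eta/20$. Suppose that
\begin{equation}\label{hyp}
p_k\le p,\qquad B_k\le p^{-\eta/4},
\end{equation}
where $p$ is below a threshold depending only on $W$ and $\eta$. We show that for $2\le L=2^j\le2p^{-1/10}$,
\begin{equation}\label{step}
p_{k+j}\le Kp^{1-8\eta}L^{-1+4\eta}.
\end{equation}

Use Eq.~(\ref{multi}) with $\Lambda=p^{-\eta}$. By Lemma \ref{Lmom} with a high moment, each copy is regular with probability at least $1-p^2$. Call a copy \emph{large} if $\chi(M^{(i)})>p^{1/4}$. This has probability at most $p^{3/4}$. Outside an event of probability $Lp^2+L^2p^{3/2}\le Kp/L$, all copies are regular and at most one is large.

A copy that meets $Z$ has $\chi\ge\Lambda^{-2}$, so it is large. Thus $Z$ lies in one copy, $|Z|\le2\Lambda^{3/2}$, and $\chi(A_2)\le Lp^{1/4}+2\Lambda^{-1/2}\le3\Lambda^{-1/2}$. By Lemma \ref{Lito}, outside a further event of probability $p^2$ we have $\chi(F)\le4\chi(A_2)\le1$.

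If $Z$ is empty, then $\chi(A+V)\le4\sum_i\min\{1,\chi(M^{(i)})\}$. This case contributes at most $4Lp\,\theta^{-2j}$ to $p_{k+j}$.

The probability that $Z$ is not empty is at most $L\Lambda^2p$. In that case Eq.~(\ref{schur}) gives
\[
\chi(A+V)\le2+2\Theta\sum_{a,b\in Z}|Y_{ab}|^2,\qquad \Theta=(1+\|F^{-1}V_{21}\|^2)(1+\|V_{12}F^{-1}\|^2).
\]
Given $A$ and $F$, the mean of $\Theta$ is at most $(1+|Z|)^2$. By Cramer's rule $Y_{ab}=1/(V_{ba}-z)$, where $z$ and $\Theta$ do not depend on $V_{ba}$. Since $V_{ba}$ is complex with variance at least $1/5$, the average of $|Y_{ab}|^{2-2\eta}$ over it is bounded. Using $\min\{1,s\}\le s^{1-\eta}$ term by term, this case contributes at most
\[
K\,L\Lambda^2p\,(2\Lambda^{3/2})^4\,\theta^{-2j(1-\eta)}\le Kp^{1-8\eta}L^{-1+4\eta}.
\]
This proves Eq.~(\ref{step}).

Now choose $L$ between $p^{-1/10}$ and $2p^{-1/10}$. For small $p$ we get $p_{k+j}\le p':=pL^{-1+90\eta}$, and also $B_{k+j}\le B_kL^{\eta/8}\le p'^{-\eta/4}$. So Eq.~(\ref{hyp}) reproduces itself along a sequence of levels, on which $p$ is a constant times $2^{-(1-90\eta)k}$. Equation (\ref{step}) covers the levels in between.

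It remains to start the iteration. By Proposition \ref{Pflow}, at $\alpha=1$ Eq.~(\ref{hyp}) holds with strict inequalities for some $k$. For this fixed $k$ both $p_k$ and $B_k$ are continuous in $\alpha$, so it also holds for $\alpha$ near $1$.
\end{proof}

\subsection{Green function and density of states}

\begin{proof}[Proof of Theorem \ref{T2}]
It suffices to prove the bounds with a fixed multiple of $\eta$ in place of $\eta$. We take $\delta_0\le\eta/20$ as in Proposition \ref{Pcontr}.

Let $d=d(x,y)\ge1$, and let $I_l$ be the blocks containing $x$. Divide the sites into pieces: the two halves of $I_d$, and the blocks $I_{l+1}\setminus I_l$ for $d\le l<k$. Let $l_a$ be the level of the piece containing the site $a$. Multiply row $a$ and column $a$ of $C_k$ by $\theta^{l_a/2}$. The result is $A+V$, where $A$ is a direct sum with one copy of $M_l$ for each piece of level $l$. The entries of $V$ have variances at most $\theta^{l_a+l_b}\sum_{l>\max(l_a,l_b)}\theta^{-2l}\le1$.

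The block of $A^{-1}$ between the two halves of $I_d$ vanishes. So on the event of Lemma \ref{Lito}, the corresponding block of $(A+V)^{-1}$ has mean Hilbert-Schmidt norm at most $4\chi(A)$. The block of $C_k^{-1}$ is $\theta^{d-1}$ times as large, and its $(W2^{d-1})^2$ entries are identically distributed. Averaging over these entries,
\[
\E\min\{1,|(C_k^{-1})_{xy}|\}\le K(1+q^{-d})\,\E\min\{1,\chi(A)\}\le K(1+q^{-d})\sum_{l\ge d-1}p_l\le K2^{-(1-101\eta)d}.
\]

For the DoS we use Eq.~(\ref{rho}) with small $\e$. Let $k$ be the first level with $m_k\ge\e^{-\eta}$. For $l\ge k$ we have $\theta^l\le m_l^{1+1/\eta}$, and so $B_l\le m_l^{1/4}$. By Lemma \ref{Lmom}, the events $\Gamma_l>m_l^{1/2}$ and $\bar\Gamma_l>m_l^{1/2}$ contribute $O(m_l^{-2/\eta})$ to the expectations below. Since $g_k(m)\le m\chi(M_k)$,
\[
u_k\le m_kp_k+Km_k^{-2/\eta}.
\]
At $m=m_{l+1}$, Lemma \ref{Lsub} and Eq.~(\ref{elem}) give $y\le(1+Km^{-2})(1+y/m)g_A(m)$. Together with Eq.~(\ref{ybound}), this yields
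\[
u_{l+1}\le q(1+Km_l^{-1/2})u_l+Km_l^{-2/\eta}.
\]
Since $m_l$ grows geometrically, $\rho(\e)\le Kq^{-k}(m_kp_k+\e^2)\le K\e^{1-102\eta}$. Finally $N(E)\le2E\rho(E)$.
\end{proof}

\section{Real entries: divergence of the density of states}\label{real}

In this section the entries are real and $1\le\alpha\le1+\delta_0$, with $\delta_0\le1/200$. Constants are absolute unless stated otherwise. We show that $g_k(m)$ is close to a large constant $\omega_k$ when $m$ is of order $\omega_k$. The number $\omega_k^2$ plays the role of the dimensionless conductance at level $k$. We then derive its RG equation.

\subsection{Stability of a flat density of states}

Put $\tau=10^{-3}$ and $h_\omega(m)=\tau(\sqrt{\omega m}-2\omega)_+$. Let $D(g,\omega)$ be the smallest $D\ge0$ such that
\[
g\ge\omega-D\ \text{ on }[\tau\omega,4\omega],\qquad g\le\omega+D+h_\omega\ \text{ on }[\tau\omega,\infty).
\]
It is a convex function of $g$. We call $\omega$ the center. Suppose that $|g-\omega|\le D$ on an interval whose length and endpoints are comparable to $\omega$. Then Eq.~(\ref{elem}) and the usual interpolation inequalities for derivatives give, on that interval,
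\begin{equation}\label{interp}
|g'|\le K\big[(D/\omega)^{1/2}+D/\omega\big],\qquad \omega|g''|\le K\big[(D/\omega)^{1/3}+D/\omega\big].
\end{equation}

\begin{lemma}\label{Lone}
Consider one step of Eq.~(\ref{rg}). Let $\omega$ be large and $|\omega'-q\omega|\le10^{-6}\omega$. Put $D=D(\bar g,\omega)$ and $R=D\min\{1,\sqrt{D/\omega}\}$. There is $\xi\ge0$ with $\|\xi\|_2\le\omega^{-9/10}$ such that $g=g_{k+1}$ satisfies the following.
\begin{itemize}
\item[(a)] $D(g,\omega')\le1.01D+|\omega'-q\omega|+\xi$.
\item[(b)] $|g(m)-q\bar g((m+q\omega)/\theta)|\le KR+\xi$ on $[\tau\omega',6\omega]$, and $g\le\omega'+h_{\omega'}+KR+\xi$ on $[6\omega,\infty)$.
\end{itemize}
Moreover, for each $t\in[0,1]$ we have $|g_{A+\sqrt tX}-q\omega|\le1.01D+\xi_t$ on $[\omega/2,3\omega]$, with $\|\xi_t\|_2\le\omega^{-9/10}$.
\end{lemma}

Part (a) holds for deviations of any size. This is what allows us to control rare blocks at all scales.

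\begin{proof}
For $m\ge\tau\omega'$, Lemma \ref{Lsub} gives $y=(1+O(\omega^{-2}))\,q\,\bar g(\mu)$ with $\mu=(m+y)/\theta$.

Suppose that $y>q\omega$. Then $\mu\ge\tau\omega$. The function $h_\omega$ is nondecreasing with Lipschitz constant $\tau/4$, so $h_\omega(\mu)\le h_\omega((m+\omega)/2)+\tau(y-q\omega)/8$. Solving for $y$, we find that in all cases
\begin{equation}\label{up}
y\le q\omega+1.001\,\big[D+h_\omega((m+\omega)/2)\big]+K/\omega .
\end{equation}
The term $h_\omega((m+\omega)/2)$ vanishes for $m\le7\omega$. For $m\ge7\omega$ we have $(m+\omega)/2\le4m/7$, and the term is at most $0.8\,h_{\omega'}(m)$.

Suppose next that $y<q\omega$ and $m\le6\omega$. Then $\mu\le4\omega$. If $\mu\ge\tau\omega$, then $y\ge q\omega-D-K/\omega$. If $\mu<\tau\omega$, we use that $\bar g(\mu)/\mu$ is decreasing, so $\bar g(\mu)\ge\mu(\omega-D)/(\tau\omega)$. Since $\mu\ge y/\theta$, this forces $\omega-D\le3\tau\omega$. In both cases
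\begin{equation}\label{low}
y\ge q\omega-1.004D-K/\omega .
\end{equation}

The second part of Lemma \ref{Lsub}, with $m_*=\tau\omega'$, transfers these bounds from $y$ to $g$. In particular $g\le q\omega+1.002D+0.81h_{\omega'}+\xi$, and (a) follows. For $m\ge6\omega$ we have $0.19\,h_{\omega'}(m)\ge8\cdot10^{-5}\omega$. Hence $g-\omega'-h_{\omega'}\le1.002D-7\cdot10^{-5}\omega+\xi\le KR+\xi$ there.

Now let $m\le6\omega$. Equations (\ref{up}) and (\ref{low}) give $|y-q\omega|\le2D+K/\omega$. If $D\le\omega/10$, both $\mu$ and $(m+q\omega)/\theta$ lie in $[\omega/4,4\omega]$, and the first claim of (b) follows from Eq.~(\ref{interp}). If $D>\omega/10$, both terms in that claim are $q\omega+O(D+\xi)$, and $D\le KR$. The last statement of the lemma follows from the proofs of Eqs.~(\ref{up}) and (\ref{low}) with $\mu=(m+ty)/\theta\ge\omega/5$.
\end{proof}

Call level $k$ \emph{$\delta$-flat} with center $\omega$ if $\|D(g_k,\omega)\|_2\le\delta\omega$. In units of the center, the change of argument in (b) is $x\mapsto q^2(x+1)/2$. This map contracts by a factor of at least $2$ towards
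\[
x_*=q^2/(2-q^2)\in[0.98,1].
\]

\begin{lemma}\label{Lwin}
There are $\delta_1>0$ and $\omega_{\min}$ with the following property. Let level $k$ be $\delta$-flat with center $\omega_k=\omega\ge\omega_{\min}$, where $\omega^{-3/2}\le\delta\le\delta_1$. Put $j=\lceil\log_2(1/\delta)\rceil$. Then the levels $l$ from $k$ to $k+2j$ are $\delta^{0.95}$-flat with suitable centers $\omega_l$, and level $k+2j$ is $\delta^{1.1}$-flat. The centers satisfy $\omega_{l+1}=q\omega_l$ except at one step, where $|\omega_{l+1}-q\omega_l|\le\delta\omega_l$.
\end{lemma}

\begin{proof}
We set $\omega_{k+j}=q^j\,\E g_k(x_*\omega)$, and $\omega_{l+1}=q\omega_l$ at all other steps. Note that $1.01^j\le K\delta^{-0.015}$ and $q^{-2j}\le K\delta^{-0.01}$. The $L^2$ norms of the errors $\xi$, summed over $2j$ levels, are at most $\delta^{1.2}\omega$. By (a) and convexity, $\|D\|_2\le K\delta^{0.985}\omega$ up to level $k+j$, and $\|D\|_2\le K\delta^{0.97}\omega$ up to level $k+2j$. This gives the first claim.

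Iterate (b) from level $k+j$ down to level $k$. For $m$ in the first range of (b), this expresses $g_{k+j}(m)$ as $q^j$ times the average of $2^j$ independent copies of $g_k$, evaluated at $x_*\omega+O(2^{-j}\omega)$. We compare the result with $\omega_{k+j}$. There are three errors, and each bound below is on the mean of the supremum over $m$.
\begin{itemize}
\item The remainders $KR+\xi$ contribute at most $K\delta^{1.2}\omega$, because $\E R\le\|D\|_2^{3/2}\omega_l^{-1/2}\le K\delta^{1.47}\omega$ at each level.
\item Moving the argument to $x_*\omega$ costs $K2^{-j}\omega\,\delta^{1/2}\le K\delta^{3/2}\omega$, by Eq.~(\ref{interp}).
\item At $x_*\omega$, the average of the copies differs from its mean by at most $2^{-j/2}\delta\omega\le\delta^{3/2}\omega$ in $L^2$.
\end{itemize}
With the second claim of (b), we get $\E D(g_{k+j},\omega_{k+j})\le K\delta^{1.2}\omega$.

Now apply (a) for $j$ more steps. Up to the errors $\xi$, $D(g_{k+2j},\omega_{k+2j})$ is at most $1.01^j$ times the average of $2^j$ independent copies of $D(g_{k+j},\omega_{k+j})$. Its $L^2$ norm is therefore at most
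\[
K\delta^{-0.015}\big(\delta^{1.2}+2^{-j/2}\delta^{0.985}\big)\omega\le\delta^{1.1}\omega_{k+2j}. \qedhere
\]
\end{proof}

\subsection{Renormalization group equation}

\begin{lemma}\label{Lbeta}
Suppose that $\omega_k$ is large, and that $\|D(g_k,\omega_k)\|_2$ and $|\omega_{k+1}-q\omega_k|$ are at most $\omega_k^{-2/5}$. Then $w_l=\E g_l(x_*\omega_l)$ satisfies
\begin{equation}\label{beta}
w_{k+1}=qw_k+\frac{c_q}{w_k}+O(w_k^{-11/10}),\qquad c_q=\frac1{4qx_*(x_*+1)},\quad c_1=\frac18 .
\end{equation}
\end{lemma}

\begin{proof}
For real $M$, Eq.~(\ref{dT}) shows that half the Laplacian of $\log\det(m^2+MM^{\sf T})$ in the entries of $M$ is
\[
g^2-\|T\|^2_{\HS}=g^2-\tfrac12(g/m+g'),\qquad g=g_M(m).
\]
The derivative of this log determinant in $m$ is $2g$. Put $\omega=\omega_k$, $M=A+\sqrt tX$ and $m(t)=x_*\omega_{k+1}+(1-t)q\omega$. The heat equation gives
\begin{equation}\label{heat}
\frac d{dt}\,\E g_M(m(t))=\E\,(g-q\omega)g'+\frac14\,\E\Big[\frac g{m^2}-\frac{g'}m-g''\Big].
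\end{equation}
By the last statement of Lemma \ref{Lone} and Eq.~(\ref{interp}), the right side is $q\omega/(4m(t)^2)+O(\omega^{-11/10})$. Its integral over $[0,1]$ is $c_q/\omega+O(\omega^{-11/10})$.

At $t=1$ the expectation equals $w_{k+1}$. At $t=0$ it equals $q\,\E g_k(m(0)/\theta)$, where $m(0)/\theta=x_*\omega+O(\omega^{-2/5})$. By Eq.~(\ref{interp}) this is $qw_k+O(\omega^{-11/10})$. Finally $w_k=\omega+O(\omega^{-2/5})$.
\end{proof}

\begin{proposition}\label{Preal}
Let $\omega_{\min}$ be sufficiently large, and then $W$ sufficiently large and $\delta_0$ sufficiently small. There are centers $\omega_k\ge\omega_{\min}$ that satisfy the hypotheses of Lemma \ref{Lbeta} for all large $k$. If $\alpha=1$, then $\omega_k^2/k\to1/4$. If $\alpha>1$, then $\omega_k$ is bounded.
\end{proposition}

\begin{proof}
Fix a level $k_0$ and let $W\to\infty$. By Lemma \ref{Lsub} and induction on the level, $g_{k_0}(m)$ differs by $o(\sqrt W)$ from the positive solution $g$ of
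\[
g\,(m+s_{k_0}g)=W2^{k_0},\qquad s_0=1,\quad s_{l+1}=\theta^2s_l/2+1 .
\]
This holds in probability, uniformly in $\alpha$ and locally uniformly in $m/\sqrt W\in(0,\infty)$. With $\omega=(W2^{k_0}/s_{k_0})^{1/2}$, the solution lies between $\omega-m/(2s_{k_0})$ and $\omega$, and $s_{k_0}\ge2^{k_0}$. The deterministic bound $g_{k_0}(m)\le W2^{k_0}/m$ handles large $m$ and gives convergence in $L^2$. So for a fixed large $k_0$ and all large $W$, level $k_0$ is $\delta_1$-flat with a center of order $\sqrt W$.

Apply Lemma \ref{Lwin} repeatedly. After each application replace $\delta$ by $\max\{\delta^{1.1},\omega^{-3/2}\}$, where $\omega$ is the current center. Within $O(\log W)$ levels we reach $\delta=\omega^{-3/2}$. During these levels the center stays above $W^{1/4}$, if $\delta_0$ is small. From then on, as long as the centers exceed $\omega_{\min}$, every application has $\delta=\omega^{-3/2}$. The hypotheses of Lemma \ref{Lbeta} then hold at every level, because $0.95\cdot3/2>7/5$.

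Equation (\ref{beta}) gives $qw_k+1/(10w_k)\le w_{k+1}\le qw_k+1/w_k$. So $w_k$ increases whenever $10(1-q)w_k^2\le1$, and never drops by more than the factor $q$. For small $\delta_0$ the centers thus never fall to $\omega_{\min}$, and the iteration continues forever. If $q<1$, the upper bound shows that $w_k$ is bounded. If $q=1$, then $w_{k+1}^2-w_k^2=1/4+O(w_k^{-1/10})$, so $w_k\to\infty$ and $w_k^2/k\to1/4$.
\end{proof}

The arguments of this section so far apply to complex entries too, except that the last term of Eq.~(\ref{heat}) is absent and so $c_q=0$. At $\alpha=1$ and large $W$, the complex ensemble therefore stays flat, with $\omega_k$ of order $\sqrt W$, for at least $cW^{21/20}$ levels. The localization of Theorem \ref{T2} sets in only beyond that scale.

\subsection{Asymptotics at the origin}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix a large $\Lambda$. For small $\e$ choose $k$ with $\Lambda\omega_k\le m_k\le3\Lambda\omega_k$. Then $(\omega_l/m_l)^{1/2}\le\Lambda^{-1/2}(3/4)^{l-k}$ for $l\ge k$.

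Consider the step from level $l$ to $l+1$, at $m=m_{l+1}$. Lemma \ref{Lsub} and Eq.~(\ref{elem}) give $|y-g_A(m)|\le y\,g_A(m)/m+Ky/m^2$. By Eq.~(\ref{up}) and the definition of $D$, both $y$ and $g_A(m)$ are at most $K(\sqrt{\omega_lm}+D)$, with $\|D\|_2\le1$. Hence
\[
|u_{l+1}-qu_l|\le K(\omega_l/m_l)^{1/2}(u_l+1).
\]
Summing over $l$ in Eq.~(\ref{rho}),
\begin{equation}\label{rhok}
Wq^k\rho(\e)=u_k+O\big(\Lambda^{-1/2}(u_k+1)\big).
\end{equation}
The function $x\mapsto\E g_k(x\omega_k)/\omega_k$ is analytic with positive real part in ${\rm Re}\,x>0$, and it is within $\omega_k^{-7/5}$ of $1$ on $[\tau,4]$. Functions with these properties form a normal family. By Vitali's theorem, for fixed $\Lambda$ the ratio $u_k/\omega_k$ is arbitrarily close to $1$ once $\omega_k$ is large enough.

For $\alpha=1$ we have $k\sim\log_2(1/\e)$ and $\omega_k\sim\sqrt k/2$. Letting $\e\to0$ and then $\Lambda\to\infty$,
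\begin{equation}\label{sqrtlog}
\rho(\e)=(1+o(1))\,\frac{\sqrt{\log_2(1/\e)}}{2W}.
\end{equation}
Let $\sigma_E$ be the measure with distribution function $N(\lambda E)/(E\rho(E))$. For every $x>0$,
\[
\int\frac{x\,d\sigma_E(\lambda)}{x^2+\lambda^2}=\frac{\rho(xE)}{\rho(E)}\to1 .
\]
By the continuity theorem for Stieltjes transforms, $\sigma_E$ converges vaguely to $(2/\pi)\,d\lambda$ on $[0,\infty)$. So $N(E)\sim(2/\pi)E\rho(E)$, which is the claim.

For $\alpha>1$, fix $\Lambda$ and then $\omega_{\min}$ so large that the right side of Eq.~(\ref{rhok}) lies in $[\omega_k/2,2\omega_k]$. Since $\omega_k$ is bounded above and below, $\rho(\e)$ is comparable to $q^{-k}$, and so to $\e^{1/\alpha-1}$. The constants now depend on $\alpha$ and $W$. The bound $N(E)\le2E\rho(E)$ gives the upper estimate. Inserting that estimate in Eq.~(\ref{rho}), we get for $L\ge1$
\[
\rho(\e)\le N(L\e)/\e+KL^{1/\alpha-2}\e^{1/\alpha-1}.
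\]
For a large fixed $L$ this gives the lower estimate.

Finally, an eigenstate of ${\cal H}$ with positive energy is $(u,v)/\sqrt2$, where $u$ and $v$ are unit left and right singular vectors. If it has $3/4$ of its weight in a block $I$, then $\sum_{x,y\in I}|u_xv_y|\ge1/2$. By the Cauchy-Schwarz inequality, the sum of $|u_xv_y|$ over singular values up to $E$ is at most $2E\sqrt{P_{xx}Q_{yy}}$, taken at $\e=E$. As a function of the real entry $z=C_{xy}$, $\det(\e^2+CC^{\sf T})$ is proportional to $(z-z_0)^2+b^2$. Half its logarithmic derivative is $T_{yx}$, so Eq.~(\ref{dT}) gives
\[
P_{xx}Q_{yy}=\partial_zT_{yx}+T_{yx}^2=\frac{b^2}{[(z-z_0)^2+b^2]^2}.
\]
The square root has integral $\pi$. If $I$ has level $j$, the density of $z$ is at most $\theta^j$. Summing over $x,y\in I$ and over the blocks completes the proof.
\end{proof}

\section{Applications: the chiral condensate}\label{app}

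Ref.~\cite{GT} proposes the chRBM as a model of the quenched Dirac operator in an instanton background, with $\alpha=3/4$ at zero temperature and $\alpha=1$ at finite temperature. By the Banks-Casher relation \cite{BC}, the smoothed DoS is proportional to the chiral condensate at quark mass $\e$. Theorem \ref{T1} covers both exponents: on the ring, the condensate never exceeds its mean field value.

Complex entries correspond to three or more colors and real entries to two colors \cite{V}. In the hierarchical model at $\alpha=1$ and large bandwidth, these two classes behave in opposite ways as $\e\to0$. The condensate vanishes in the first class, and it diverges according to Eq.~(\ref{sqrtlog}) in the second. We make no claim about the gauge theory itself.

\section{Conclusion}

Reflection positivity between left and right singular vectors excludes a divergent DoS at the origin of the complex chRBM for $\alpha\le1$. In the complex hierarchical ensemble it forces localization at the origin for every bandwidth, at $\alpha=1$ and slightly below. In the real hierarchical ensemble with large bandwidth the DoS diverges, at $\alpha=1$ and slightly above. In the hierarchical setting, then, the fate of the origin depends on time reversal symmetry and not on chiral symmetry alone.

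Two questions remain open. The first is localization at the origin of the banded model. Our proof of Proposition \ref{Pflow} conditions on independent sub-blocks, and we have no substitute for this on the line. The second is whether the asymptotics of Theorem \ref{T3} at $\alpha=1$ hold for every bandwidth.

\end{document}
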